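# Recovering the Ambient Shape of a Data Manifold from Short Nearest Neighbor Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning methods retain only the ranked list of the $k$ nearest neighbors of each of $n$ data points. When the data lie on a $d$-dimensional manifold in $\mathbb R^D$ and $k/n\to0$, these lists are usually treated as a record of intrinsic geometry, which does not show how the manifold is bent. We prove that they can determine the entire point cloud in $\mathbb R^D$, up to a rigid motion and a scale. Our main assumption is that the derivatives of the embedding of order at most $m$ span the ambient space. If $d\ge4(m-1)$, then $k/\log n\to\infty$ suffices. This covers generic embeddings whose ambient dimension is exponential in $d$. The threshold is sharp: if $d<4(m-1)$, there are two different shapes that no method can distinguish from lists of length $n^{o(1)}$.

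## 1 Introduction

Nearest neighbor search returns, for every data point, the identities of its $k$ closest points in order of distance. Such lists are the input to many methods for visualization and clustering, and sometimes they are all that is available. It is therefore a basic question how much of the data they determine.

Reconstructing points from comparisons of distances is called ordinal embedding [13]. Kleindessner and von Luxburg [8] proved that all comparisons together determine a large sample up to a similarity, with vanishing error. Arias-Castro [2] showed that comparisons inside neighborhoods of size $k\gg\sqrt{n\log n}$ suffice. Unordered neighborhoods were studied in [9, 16, 4] for $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. These results require the sample to fill an open subset of the ambient space, which excludes data on a lower dimensional manifold.

For manifold data there are two lines of work. The first uses local observations and recovers intrinsic quantities, such as geodesic distances or density-weighted versions of them [15, 1, 3]. These cannot distinguish a rolled sheet from a flat one. The second recovers the ambient shape from observations at a fixed positive scale. Examples are random geometric graphs with a fixed link function [5] and Laplace operators with a fixed bandwidth [12]. To our knowledge it was open whether ordinal information from shrinking neighborhoods can reveal ambient shape that the intrinsic metric leaves undetermined, and how short the lists can be.

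We answer the first question and determine exactly when lists of nearly logarithmic length suffice. Our contributions are the following.

- We prove that $m$-regular embeddings (Definition 2) are recoverable whenever $\log n\ll k\ll n$ and $n(k/n)^{4(m-1)/d}\to\infty$ (Theorem 1).
- We deduce that $k\gg\log n$ suffices for generic embeddings in ambient dimension up to $1.86^d$, for large $d$ (Corollary 1).
- We prove a lower bound showing that, for subpolynomial $k$, the condition $d\ge4(m-1)$ is necessary (Theorem 2 and Corollary 2).
- We prove a rigidity theorem for submanifolds whose distances from each point are known only to finite order, and only up to an unknown increasing function (Theorem 3).

Section 2 introduces the setting. Sections 3 and 4 contain the positive and negative results, which are summarized in Table 1. Section 5 explains the underlying rigidity. All proofs are in the appendix.

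## 2 Setting

Let $S$ be a compact connected smooth manifold of dimension $d\ge2$, possibly with boundary. Fix a reference Riemannian metric on $S$, with distance $\operatorname{dist}$. A *model* $\theta=(f,\mu)$ consists of a smooth embedding $f:S\to\mathbb R^D$ and a probability measure $\mu$ with smooth positive density. The data are

$$X_i=f(s_i),\qquad s_1,\dots,s_n\ \text{independent with law }\mu .$$

For every $i$ we observe the indices of the $k=k_n$ nearest neighbors of $X_i$, ordered by Euclidean distance. Ties are broken by index. Nothing else is observed.

Fix an integer $m\ge2$. Let $\Theta_B$ be the class of models for which $f$ and the density have $C^{10m}$ norm at most $B$, the density is at least $1/B$, and $|f(x)-f(y)|\ge\operatorname{dist}(x,y)/B$. Every model belongs to some $\Theta_B$.

**Definition 1 (Recoverability).** A family of models is *recoverable* from lists of length $k_n$ if, for all $S$, $D$ and $B$, there is a possibly randomized estimator $\hat X_1,\dots,\hat X_n\in\mathbb R^D$ such that

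$$\inf_{A\text{ similarity}}\ \max_i|A\hat X_i-X_i|\to0\quad\text{in probability}$$

for every model of the family in $\Theta_B$.

Two constructions show that some restriction on $f$ is needed. First, take a sheet with two bumps separated by a flat region. Reflecting one bump changes no short distance, so the two shapes give the same lists with high probability when $k/n\to0$.

Second, ranks are unchanged by increasing functions of the squared distance

$$K(x,y)=|f(x)-f(y)|^2 .$$

If $f$ takes values in the unit sphere, the embedding $(f,a\,f\otimes f)$ has squared distances $(1+2a^2)K-a^2K^2/2$. For $0<a^2<1/2$ these embeddings give identical rankings, although they are not related by similarities.

The next definition excludes both effects. Let $N_m=\binom{d+m}{m}-1$ be the number of multi-indices with $1\le|\alpha|\le m$. For a function $H(x,y)$, define in a chart the $N_m\times N_m$ matrix

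$$G[H](x)=\Big(-\tfrac12\,\partial_x^\alpha\partial_y^\beta H(x,y)\big|_{y=x}\Big)_{1\le|\alpha|,|\beta|\le m}.$$

Thus $G[K]$ is the Gram matrix of the vectors $\partial^\alpha f$. A change of chart acts on $G[H]$ by a congruence.

**Definition 2 (Regular embeddings).** An embedding $f$ is *$m$-regular* if $D<N_m$ and the following conditions hold.

- **(R1)** The interior points at which $\{\partial^\alpha f:1\le|\alpha|\le m\}$ spans $\mathbb R^D$ form a connected dense set.
- **(R2)** For every nonzero $(c_2,\dots,c_{m-1})$ there is an interior point $x$ such that, for all $c_m\in\mathbb R$, the matrix $G[K+\sum_{j=2}^mc_jK^j](x)$ is not a Gram matrix of vectors in $\mathbb R^D$.

Condition (R2) is empty for $m=2$. For example, every hypersurface with nowhere vanishing second fundamental form is $2$-regular. This includes the Swiss roll and its higher dimensional analogues.

**Table 1.** List lengths for the family of $m$-regular embeddings, assuming $k/n\to0$. Here $c=c(d)>0$, and $\epsilon>0$ is arbitrary.

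| Dimension | Sufficient (Theorem 1) | Insufficient (Theorem 2) |
|---|---|---|
| $d\ge4(m-1)$ | $k\gg\log n$ | |
| $d<4(m-1)$ | $k\gg n^{1-d/(4m-4)}$ | $k\le n^{c}$ |
| Special case $d=m=2$ | $k\gg n^{1/2}$ | $k\le n^{1/7-\epsilon}$ |

## 3 Results for regular embeddings

Our main result is the following.

**Theorem 1.** Let $d,m\ge2$, and suppose that

$$\frac{k}{\log n}\to\infty,\qquad \frac kn\to0,\qquad n\Big(\frac kn\Big)^{4(m-1)/d}\to\infty .$$

Then the models with an $m$-regular embedding are recoverable. If $d\ge4(m-1)$, the third condition follows from the first.

The proof is in Appendix C. A neighborhood has radius of order $\rho\asymp(k/n)^{1/d}$, and bending of order $m$ changes distances in it by a relative amount $\rho^{2m-2}$. For short lists this is far below the error of any single distance estimate. Averaging helps only if the bias is smaller still.

We construct an analytic function of the probabilities of finitely many balls that isolates the bending. Ranks provide counts for these balls, so the function can be estimated with negligible bias. A separate part of the sample is used to align the local measurements, and they can then be averaged to precision $n^{-1/2}$.

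Regularity is a mild requirement.

**Proposition 1.**

1. If $D<N_2=d(d+3)/2$, then (R2) holds for every embedding and every $m$.
2. Suppose that $D<\max(N_2,N_{m-1})$, and let $f$ be any embedding. Then $f+P\circ f$ is $m$-regular for Lebesgue almost every sufficiently small polynomial map $P:\mathbb R^D\to\mathbb R^D$ of degree at most $m(m+1)$.

The proof is in Appendix B. Taking $m=\lfloor d/4\rfloor+1$ gives the next statement, in which "generic" has the meaning of part 2.

**Corollary 1.** Let $d\ge4$ and $\log n\ll k\ll n$. Generic embeddings are recoverable whenever

$$D<\max\Big\{\frac{d(d+3)}2,\ \binom{d+\lfloor d/4\rfloor}{d}-1\Big\}.$$

The bound equals $53129$ for $d=20$, and it exceeds $1.86^d$ for large $d$.

## 4 Results below the dimension threshold

We now show that bending of higher order is invisible to short lists.

**Theorem 2.** Let $d\ge2$, $m=\lfloor d/4\rfloor+2$ and $D=d+m-1$. Let $\mu$ be uniform on the unit ball $S\subset\mathbb R^d$. There are embeddings $f,f':S\to\mathbb R^D$, both $m'$-regular for all $m'\ge m$, whose images are not similar and which have the following property. If

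$$n\,k^5\,(k/n)^{4(m-1)/d}\log^2n\to0,$$

then the total variation distance between the two laws of the lists tends to zero. In particular, no estimator is consistent for both models.

Since $4(m-1)>d$, the condition holds for $k\le n^c$ with some $c=c(d)>0$. The proof is in Appendix D. Using the same latent sample for both embeddings is not enough, because many comparisons can change. We show by integration by parts that their effects on any test cancel up to the square root of their number.

Together, the two theorems give an exact criterion.

**Corollary 2.** Let $d,m\ge2$, $k/\log n\to\infty$ and $k=n^{o(1)}$. The $d$-dimensional models with an $m$-regular embedding are recoverable if and only if $d\ge4(m-1)$.

## 5 Relation to the rigidity of submanifolds

Bonnet's theorem states that a connected surface in $\mathbb R^3$ is determined by its first two fundamental forms. Extensions to higher codimension and higher order forms are classical; see [11] and [14, Chapter 7]. They assume that distances near the diagonal are known to sufficiently high order.

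Ranks provide less information, because the distances from each point $x$ are seen through an unknown increasing function that depends on $x$. Regular embeddings remain rigid under this distortion.

**Theorem 3.** Let $f$ be $m$-regular. Let $f':\operatorname{int}S\to\mathbb R^D$ be of class $C^{2m+2}$, with squared distances $K'$. Suppose that there are $C^1$ functions $c_1>0,c_2,\dots,c_m$ such that, locally uniformly,

$$K'(x,y)=\sum_{j=1}^mc_j(x)K(x,y)^j+O\big(\operatorname{dist}(x,y)^{2m+1}\big).\tag{1}$$

Then $f'=A\circ f$ for a similarity $A$.

The proof is in Appendix B. We first remove the functions $c_j$ and then apply the classical uniqueness argument. The statistical part of Theorem 1 consists in showing that every limit of fitted models satisfies (1).

## 6 Discussion

Short neighbor lists contain more than the intrinsic geometry of a data manifold. For $\log n\ll k=n^{o(1)}$, they reveal bending up to order $\lfloor d/4\rfloor+1$, while bending of the next order can be undetectable.

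Our results are asymptotic and concern information only. The estimator knows $S$, $D$, $m$ and a smoothness bound, and it searches over a class of models. We do not claim a rate or an efficient algorithm. Unlike [2], we also do not claim that every configuration with the observed comparisons is close to the truth.

Two further questions remain. For $d<4(m-1)$, our upper and lower bounds on $k$ are both polynomial, but their exponents differ. Moreover, Theorem 1 uses the order within each list. Theorem 2 applies to unordered lists as well, and it would be interesting to know whether they have the same threshold.

# Appendix

Appendix A collects the geometric notation. Appendix B proves the rigidity results, and Appendices C and D prove Theorems 1 and 2.

## A Mathematical background

Unless stated otherwise, constants depend only on $S,D,m,B$. Every sequence in $\Theta_B$ has a subsequence converging in $C^{10m-1}$. The constructions below apply to such limits and are continuous under this convergence.

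**The mass distance.** Define

$$\ell(x,y)=\mu\{z:K(x,z)\le K(x,y)\}^{1/d}.$$

The bounds defining $\Theta_B$ give

$$C^{-1}\operatorname{dist}(x,y)\le\ell(x,y)\le C\operatorname{dist}(x,y).\tag{2}$$

In a chart, write $K(x,z)=(z-x)^\top Q(x,z)(z-x)$, with $Q$ positive definite near the diagonal. In the variable $w=Q(x,z)^{1/2}(z-x)$, small sublevel sets of $K(x,\cdot)$ are round balls. Expand the density of $\mu$ in $w$. Odd terms integrate to zero, and taking the power $2/d$ gives

$$\ell(x,y)^2=\Lambda(x,y)+O\big(\operatorname{dist}(x,y)^{2m+1}\big),\qquad \Lambda(x,y)=\sum_{j=1}^mb_j(x)K(x,y)^j,\tag{3}$$

provided $\operatorname{dist}(x,\partial S)\ge C\operatorname{dist}(x,y)$. The functions $b_j$ are bounded in $C^{7m}$, and $b_1\ge1/C$.

**The invariants.** Let $g$ be the metric induced by $f$, and put $h=b_1g$. Then $h$ is half the Hessian of $\Lambda(x,\cdot)$ at $x$. In the range of (3), we have $\ell=d_h+O(\operatorname{dist}^2)$. With $\exp$ the exponential map of $h$, write

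$$\Lambda(x,\exp_xv)=|v|_h^2+\sum_{j=3}^{2m}T_j(x)(v)+O(|v|^{2m+1}),\tag{4}$$

where $T_j(x)$ is a homogeneous polynomial of degree $j$ on the tangent space. The field $T=(T_3,\dots,T_{2m})$ and its covariant derivative are uniformly bounded.

**Lemma 1.** For $1\le j\le m$, the restriction of $G[K^j]$ to $|\alpha|,|\beta|\le j$ equals $(-1)^{j+1}M_j$. Here $M_j$ is positive definite on the block $|\alpha|=|\beta|=j$ and vanishes elsewhere.

*Proof.* The leading Taylor term of $K^j$ is $g(x-y,x-y)^j$, of degree $2j$. This is a positive multiple of $\mathbb E(\zeta\cdot(x-y))^{2j}$, where $\zeta$ is a centered Gaussian vector with covariance $g$. Hence the nonzero block of $M_j$ is a positive multiple of $(\mathbb E\zeta^{\alpha+\beta})$. This is the Gram matrix of linearly independent monomials. ∎

## B Proofs for the results on rigidity

### B.1 Proof of Theorem 3

Write $t=\operatorname{dist}(x,y)$.

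**Step 1: The lower coefficients are constant.** Since $K$ and $K'$ are symmetric, (1) gives

$$\sum_{j=1}^m(c_j(x)-c_j(y))K(x,y)^j=O(t^{2m+1}).$$

Let $j$ be the first index for which $c_j$ is not constant, if there is one. At a point where $dc_j\ne0$, the left side has a nonzero leading term of order $2j+1$. Thus $j=m$, and $c_1,\dots,c_{m-1}$ are constant. Rescale $f'$ so that $c_1=1$.

Taylor polynomials of degree $2m$ at $(x,x)$ now give

$$G[K'](x)=G\Big[K+\sum_{j=2}^{m-1}c_jK^j\Big](x)+c_m(x)G[K^m](x).$$

The left side is a Gram matrix of vectors in $\mathbb R^D$. By (R2), $c_2=\dots=c_{m-1}=0$.

**Step 2: The last coefficient vanishes.** Consider the dense open set on which the derivatives in (R1) span and, for each $j\le m$, the rank of $\{\partial^\alpha f:1\le|\alpha|\le j\}$ is locally constant. Fix $x$ in this set.

Since $D<N_m$, there is a nontrivial relation $\sum_\alpha w_\alpha\partial^\alpha f(x)=0$. Let $j$ be the highest order occurring in it. By constancy of the rank, it extends to a smooth family of relations of order $j$ near $x$. Applying $\partial_1^{m-j}$ gives a relation with a nonzero coefficient of order $m$. So there is $w\in\ker G[K](x)$ with $w^\top M_mw>0$.

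By Lemma 1, $G[K']=G[K]+aM_m$ at $x$, where $a=(-1)^{m+1}c_m(x)$. If $a<0$, then $w^\top G[K']w<0$. If $a>0$, then $\ker G[K']$ is strictly smaller than $\ker G[K]$, so $G[K']$ has rank above $D$. Both are impossible. By continuity, $c_m=0$ everywhere.

**Step 3: Congruence.** We have shown that $K'-K=O(t^{2m+1})$. Its term of degree $2m+1$ in $y-x$ changes sign when $x$ and $y$ are exchanged, so it vanishes by symmetry. Consequently,

$$\langle\partial^\alpha f',\partial^\beta f'\rangle=\langle\partial^\alpha f,\partial^\beta f\rangle\qquad(|\alpha|,|\beta|\ge1,\ |\alpha|+|\beta|\le2m+1).\tag{5}$$

On the set in (R1), there is therefore a unique orthogonal matrix $U(x)$ with $U\partial^\alpha f=\partial^\alpha f'$ for $1\le|\alpha|\le m$, and $U$ is $C^1$. By (5) and the spanning property, the same identity holds for $|\alpha|=m+1$.

Differentiating gives $(\partial_iU)\partial^\alpha f=0$ for $1\le|\alpha|\le m$. Thus $U$ is constant on this connected set, and so is $f'-Uf$. Density of the set completes the proof. ∎

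### B.2 Proof of Proposition 1

Fix a nonzero $c=(c_2,\dots,c_{m-1})$, and let $c_j$ be its first nonzero entry. Write $G_c=G[K+\sum_{i=2}^mc_iK^i]$. The entries of $G_c$ with $|\alpha|,|\beta|\le m-1$ do not depend on $c_m$.

**Part 1.** Restrict $G_c$ to the indices with $|\alpha|\in\{1,j\}$. There are at least $N_2>D$ of them. By Lemma 1, the restriction is $G[K]+aM_j$ with $a\ne0$.

The first derivatives of $f$ are independent. If $a>0$, the restriction is therefore positive definite and has rank above $D$. If $a<0$, take a nontrivial relation $w$ among the corresponding derivatives. It must involve order $j$, so $w^\top G_cw<0$. This proves (R2).

**Part 2.** By Hermite interpolation, the affine map sending $P$ to the $m$-jets of $f+P\circ f$ at any $m$ distinct points is surjective. Small perturbations of $f$ remain embeddings.

The $D\times N_m$ matrices of rank below $D$ form finitely many manifolds of codimension at least $N_m-D+1\ge2$. By parametric transversality, for almost every $P$ the spanning property fails only on a closed finite union of submanifolds of codimension at least two. Its complement is connected and dense, which is (R1).

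For (R2), part 1 allows us to assume $D<N_{m-1}$. We claim that for each $c\neq0$ some minor of $G_c$ of size $D+1$, using only orders at most $m-1$, is a nonzero polynomial in the jet of the embedding.

Choose an index $\alpha_0$ of order $j$. Choose a set $I$ of $D$ other indices of order at most $m-1$, including all indices of order one. Consider at the origin the map $x\mapsto(\lambda_{|\alpha|}x^\alpha)_{\alpha\in I}$, with $\lambda_1=\dots=\lambda_{j-1}=1$. Then

$$K=\sum_{\alpha\in I}\lambda_{|\alpha|}^2(x^\alpha-y^\alpha)^2 .$$

By Lemma 1, the restriction of $G_c$ to $\{\alpha\in I:|\alpha|<j\}\cup\{\alpha_0\}$ is diagonal and invertible. Add the indices of $I$ of orders $i=j,\dots,m-1$ in turn. Among entries with $|\alpha|,|\beta|\le i$, the parameter $\lambda_i$ occurs only in the new diagonal entries, as $(\alpha!)^2\lambda_i^2$. Later parameters do not occur in these entries. Taking each $\lambda_i$ sufficiently large keeps the minor nonzero, which proves the claim.

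Now fix $m$ interior points. For each $c\ne0$, the perturbations for which all these minors vanish at all $m$ points form an algebraic set of codimension at least $m$. The union over $c\in\mathbb R^{m-2}\setminus\{0\}$ is semialgebraic of codimension at least two. Outside this null set, (R2) holds. ∎

## C Proof of Theorem 1

Steps 1 and 2 construct nearly unbiased local measurements of the field $T$ in (4). Step 3 defines the estimator. Step 4 shows that models fitting a part of the sample align these measurements correctly, and Step 5 concludes.

### Step 1: A function that isolates the invariants

Let $\Gamma=\{z\in\mathbb N_0^d:z_1+\dots+z_d\le2m\}$, and put $u^0=(|z-z'|^d)_{z\ne z'\in\Gamma}$.

**Lemma 2.** There are maps $\Phi_3,\dots,\Phi_{2m}$, analytic near $u^0$ and with values in homogeneous polynomials on $\mathbb R^d$, with the following property. Let $\rho,\eta\to0$. Take a model in $\Theta_B$ and points $(x_z)_{z\in\Gamma}$ such that

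$$\operatorname{dist}(x_0,\partial S)\ge\sqrt\rho,\qquad \big|\ell(x_z,x_{z'})-\rho|z-z'|\big|\le\eta\rho .$$

Put $u_{zz'}=\rho^{-d}\ell(x_z,x_{z'})^d$. Define the linear map $E$ by $Ee_i=\rho^{-1}\exp_{x_0}^{-1}(x_{e_i})$. Then, uniformly, $E^*E=I+o(1)$ and

$$\rho^{2-j}\Phi_j(u)=T_j(x_0)\circ E+o(1)\qquad(3\le j\le2m).$$

*Proof.* Given $u$ near $u^0$, put $\lambda_{zz'}=u_{zz'}^{2/d}$ and $\lambda_{zz}=0$. Define $\xi_z\in\mathbb R^d$ by

$$(\xi_z)_i=\tfrac12(\lambda_{0z}-\lambda_{e_iz}+\lambda_{e_i0}).$$

Let $\pi$ be the polynomial of degree at most $2m$ on $\mathbb R^{2d}$ fitted by least squares to the values $\lambda_{zz'}$ at $(\xi_z,\xi_{z'})$. At $u^0$ we have $\xi_z=z$. A polynomial of this degree that vanishes on $\Gamma\times\Gamma$ is zero. Hence $\pi$ is analytic in $u$, and it equals $|x-y|^2$ at $u^0$.

The matrix $\frac12\partial_y^2\pi(x,y)|_{y=x}$ defines a metric near $0$. Let $\mathcal N_j(\pi)$ be the part of degree $j$ of $v\mapsto\pi(0,\exp_0v)$, where $\exp_0$ belongs to this metric. By the geodesic equation, $\mathcal N_j$ is rational in the coefficients of $\pi$ and has no pole at $|x-y|^2$. We set $\Phi_j(u)=\mathcal N_j(\pi)$.

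Now take points as in the statement. Since $\ell=d_h+O(\rho^2)$ on them, polarization gives $E^*E=I+o(1)$. Define

$$\chi_i(x)=\frac{\Lambda(x_0,x)-\Lambda(x_{e_i},x)+\Lambda(x_{e_i},x_0)}{2\rho}.$$

Because $\operatorname{dist}(x_0,x_{e_i})=O(\rho)$, the map $\chi$ is uniformly bounded in $C^{2m+2}$. Moreover, $\chi(x_0)=0$ and $d\chi(x_0)=E^*+O(\rho)$. It is therefore a chart on a ball of radius $c\sqrt\rho$, and its inverse has bounded derivatives up to the same order.

Let $\tilde\pi$ be the Taylor polynomial of degree $2m$ at the origin of

$$(x,y)\mapsto\rho^{-2}\Lambda\big(\chi^{-1}(\rho x),\chi^{-1}(\rho y)\big).$$

The remainder is $O(\rho^{2m-1})$ on bounded sets. Together with (3), this gives

$$\xi_z=\chi(x_z)/\rho+O(\rho^{2m-1}),\qquad \lambda_{zz'}=\tilde\pi(\xi_z,\xi_{z'})+O(\rho^{2m-1}).$$

It follows that $\pi=\tilde\pi+O(\rho^{2m-1})$.

The polynomial $\tilde\pi$ determines the metric $\rho^{-2}h$ in the rescaled chart up to order $2m-2$. It thus determines the exponential map up to order $2m-1$. This suffices to compute (4) up to order $2m$, since $\Lambda(x_0,\cdot)$ has no linear term. Hence

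$$\mathcal N_j(\tilde\pi)=\rho^{j-2}\,T_j(x_0)\circ d\chi(x_0)^{-1}.$$

Finally, $\mathcal N_j$ is locally Lipschitz, $\rho^{2-j}\rho^{2m-1}\le\rho$, and $d\chi(x_0)^{-1}=E+o(1)$. ∎

### Step 2: Removing the bias

We use unbiased estimates of a polynomial approximation, as in the estimation of entropy [6, 17].

**Lemma 3.** Let $\Phi$ be analytic near $u^0$. Suppose that $\kappa/\log n\to\infty$ and $|u-u^0|\le\eta_n\to0$. Given independent counts $Z_e\sim\operatorname{Poisson}(\kappa u_e)$, one for each coordinate $e$, there is an estimator of $\Phi(u)$ with bias at most $1/n$ and variance at most $C/\kappa$, for large $n$.

*Proof.* For one coordinate, define $p_j$ by

$$\sum_jp_j(Z)\frac{t^j}{j!}=(1+t/\kappa)^Ze^{-tu^0},$$

and put $\Delta=u-u^0$. This generating function has mean $e^{t\Delta}$. The product of its values at $t$ and $t'$ has mean $e^{(t+t')\Delta+tt'u/\kappa}$. Thus $\mathbb Ep_j=\Delta^j$ and

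$$\mathbb Ep_j^2=\sum_l\binom jl^2l!\Big(\frac u\kappa\Big)^l\Delta^{2j-2l}\le\Big(\Delta^2+\frac{ju}\kappa\Big)^j .$$

Take the Taylor polynomial of $\Phi$ of degree $\lceil\log n\rceil$, and replace each monomial $(u-u^0)^\alpha$ by $\prod_ep_{\alpha_e}(Z_e)$. For $\alpha\neq0$, this product has variance at most

$$C|\alpha|^2\kappa^{-1}\big(\eta_n^2+C\log n/\kappa\big)^{|\alpha|-1}.$$

The Taylor coefficients are bounded by $C^{|\alpha|+1}$. Summing standard deviations gives the variance bound. The bias is the Taylor remainder, which is at most $C(C\eta_n)^{\log n}\le1/n$. ∎

### Step 3: The estimator

Put

$$r=\Big(\frac k{2n}\Big)^{1/d},\qquad \rho=\frac rL,\qquad \delta=\Big(\frac{\log n}k\Big)^{1/(4d)}+\rho ,$$

where $L$ is a large constant. Call the first $n_0=\lfloor n/2\rfloor$ sample points *base points*. For distinct base indices $a,b$, let $R(a,b)$ count the other base points at distance at most $|X_b-X_a|$ from $X_a$. Set

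$$\hat\ell(a,b)=\min\{r,(R(a,b)/n_0)^{1/d}\}.$$

**Candidates.** A *candidate* is a model $\theta'\in\Theta_B$ together with positions $s'_a\in S$ for the base indices. We require the positions to be $\delta\rho$-dense in $S$ and to satisfy

$$\big|\min\{r,\ell'(s_a',s_b')\}-\hat\ell(a,b)\big|\le\delta\rho\qquad\text{for all }a\ne b.\tag{6}$$

The truth is a candidate with probability tending to one. Indeed, given $s_a$ and $s_b$, the count $R(a,b)$ is binomial with success probability $\ell(s_a,s_b)^d$. Bernstein's inequality and a union bound give (6) with error $Cr(\log n/k)^{1/(2d)}$. Density holds because $n(\delta\rho)^d/\log n\to\infty$.

**Tuples.** Choose a maximal set of base indices, called *centers*, such that $\hat\ell=r$ on all ordered pairs of distinct centers. In any candidate, (2) shows that the centers are $r/C$-separated and $Cr$-dense.

For each center $a_0$, choose if possible a tuple $\tau=(a_z)_{z\in\Gamma}$ of base indices with

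$$\big|\hat\ell(a_z,a_{z'})-\rho|z-z'|\big|\le\sqrt\delta\,\rho\qquad(z\ne z').$$

Keep the tuple only if its center has distance at least $\sqrt\rho$ from $\partial S$ in every candidate. There are $O(\rho^{-d})$ kept tuples.

A tuple and the balls defining its mass distances lie within $C_1\rho$ of its center, with $C_1$ independent of $L$. We take $L>3m$ large enough that these neighborhoods are disjoint.

For a candidate, let $u'_\tau$ be the vector $u$ of Lemma 2 for the tuple $\tau$. Define its *prediction* and a norm by

$$P(\theta',s')=\big(\rho^{2-j}\Phi_j(u'_\tau)\big)_{\tau,j},\qquad \|P\|_n^2=\rho^d\sum_\tau|P_\tau|^2 .$$

Lemma 2 shows that all entries of all predictions are uniformly bounded.

Let $\sigma_n=(n\rho^{4m-4})^{-1/2}$, which tends to zero by assumption, and let $J_n=\lceil\sigma_n^{-1/2}\rceil$. Select $J_n$ candidates whose predictions cover the set of all predictions with radius within $1/n$ of the smallest possible. All choices so far depend only on $\hat\ell$.

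**Measurements.** Split the remaining sample into $|\Gamma|^2$ groups of equal size, up to rounding, indexed by the pairs $(z,z')$. From each group use an independent Poisson number of points with mean $n/(4|\Gamma|^2)$. The groups are large enough with probability tending to one, so we may analyze them as independent Poisson processes.

For each $\tau$ and $z\ne z'$, count the points used from group $(z,z')$ that are closer to $X_{a_z}$ than $X_{a_{z'}}$ is. Condition on a base sample for which the truth is a candidate. The counts are then independent, because they use different groups or disjoint regions. Their means are $\kappa u_{\tau,zz'}$, where $\kappa=n\rho^d/(4|\Gamma|^2)\asymp k$.

Apply Lemma 3 to each $\Phi_j$ and multiply by $\rho^{2-j}$. This gives independent vectors $Y_\tau$ satisfying

$$|\mathbb EY_\tau-P^0_\tau|\le Cn^{-1}\rho^{2-2m},\qquad \operatorname{Var}Y_\tau\le Ck^{-1}\rho^{4-4m},\tag{7}$$

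where $P^0$ is the prediction of the truth.

**Output.** Among the $J_n$ selected candidates, choose one minimizing $\|Y-P\|_n$. Output $f'(s'_a)$ for each base index $a$. Give every other point the output of its nearest base point.

All these quantities can be read from the lists with probability tending to one. Indeed, the ball of mass $3k/(4n)$ around each sample point then contains at most $k$ other sample points and more than $k/4+2$ base points, by Chernoff's bound. If any step is undefined, the output is arbitrary.

### Step 4: Limits of candidates

For a kept tuple, let $E_\tau$ be the map $E$ of Lemma 2 for the true positions. For a tensor field $\tilde T$, write $P[\tilde T]=(\tilde T(s_{a_0})\circ E_\tau)_\tau$. Lemma 2 gives $\|P^0-P[T]\|_n\to0$.

**Lemma 4.** Fix the true model. Take any sequence of base samples, with $n\to\infty$, for which the truth is a candidate, and take any candidates $(\theta'_n,s')$. Along a subsequence, $\theta_n'$ converges to some $\theta'$, and there is a homeomorphism $\Psi$ of $S$ with the following properties.

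1. We have $\max_a\operatorname{dist}(s_a',\Psi(s_a))\to0$, and $\Psi:(\operatorname{int}S,h)\to(\operatorname{int}S,h')$ is a Riemannian isometry.
2. We have $\|P(\theta'_n,s')-P[\Psi^*T']\|_n\to0$.

*Proof of part 1.* By (2) and (6), pairs at distance at most $r/C$ in one configuration have distance at most $Cr$ in the other. Subdivide shortest paths and use density of the base points. This gives

$$\operatorname{dist}(s'_a,s'_b)\le C(\operatorname{dist}(s_a,s_b)+r),$$

and the same bound with the configurations exchanged. Along a subsequence, the sets $\{(s_a,s_a')\}$ therefore converge in Hausdorff distance to the graph of a bi-Lipschitz bijection $\Psi$. By invariance of domain, $\Psi$ preserves the interior.

On a small interior ball, repeat the argument with $h$-geodesics and steps of length at most $\rho$. Each step has error $o(\rho)$, by (3), (6) and $h_n'\to h'$. Hence

$$d_{h'}(s_a',s_b')\le(1+o(1))\,d_h(s_a,s_b)+o(\rho),\tag{8}$$

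and conversely. So $\Psi$ preserves distances locally. By the Myers–Steenrod theorem [10], it is a Riemannian isometry. It commutes with the exponential maps and is therefore at least $C^{2m+2}$.

*Proof of part 2.* We must show that directions at scale $\rho$ are also matched for most tuples. This is an elementary form of the rigidity of near-isometries [7]. Identify the two interiors by $\Psi$.

Each interior point has a small ball $V$ around it with a chart $q=(q_1,\dots,q_d)$ consisting of $h$-distances to nearby points outside $V$. By (8), the function $s_a\mapsto q_i(s_a')$ is $(1+o(1))$-Lipschitz up to an additive error $o(\rho)$. Infimal convolution gives a $(1+o(1))$-Lipschitz function $v_n$ on $V$ that agrees with it up to $o(\rho)$.

By part 1, $v_n\to q_i$ uniformly, so the gradients converge weakly. Since $|\nabla q_i|=1$,

$$\int_V|\nabla v_n-\nabla q_i|^2\le2\int_V\big(1-\langle\nabla v_n,\nabla q_i\rangle\big)+o(1)\to0 .$$

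The neighborhoods of the tuples are disjoint. On all but $o(\rho^{-d})$ of those contained in $V$, the mean of $|\nabla(v_n-q_i)|^2$ thus tends to zero. The gradients are bounded, so the same holds with exponent $d+1$. Morrey's inequality shows that $v_n-q_i$ has oscillation $o(\rho)$ there. For these tuples,

$$q(s'_{a_z})-q(s'_{a_0})=q(s_{a_z})-q(s_{a_0})+o(\rho).$$

Lemma 2 now gives $P_\tau(\theta_n',s')=P_\tau[\Psi^*T']+o(1)$.

Finitely many such balls cover the points at distance at least $b>0$ from the boundary. For large $n$, the remaining region contains $O(b\rho^{-d})$ centers. All entries are bounded, so letting $b\to0$ proves part 2. ∎

### Step 5: Conclusion

We record two consequences of Lemma 4. Since the lemma applies to arbitrary sequences, both hold uniformly over base samples for which the truth is a candidate.

*The covering radius tends to zero.* The fields $\Psi^*T'$ and their covariant derivatives are uniformly bounded, because $\Psi$ is an isometry. By the Arzelà–Ascoli theorem, they have a finite $\epsilon$-net in the supremum norm. By Lemma 4, for large $n$ every prediction is within $C\epsilon$ of $P[\tilde T]$ for some member $\tilde T$ of this net. A bounded number of candidates thus gives a cover of radius $2C\epsilon$, while $J_n\to\infty$.

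*If $\|P(\theta_n',s')-P^0\|_n\to0$, then the loss in Definition 1 tends to zero.* Fix a closed interior ball. For large $n$, every center in it has a tuple, by density of the base points. Its tuple is kept, since otherwise some sequence of candidates would contradict part 1 of Lemma 4. The ball therefore contains at least $c\rho^{-d}$ kept centers, for some $c>0$ depending on the ball.

Pass to a subsequence as in Lemma 4. Then $\|P[\Psi^*T']-P[T]\|_n\to0$. The maps $E_\tau$ are nearly isometric and the fields are continuous, so $\Psi^*T'=T$. By (4),

$$\Lambda'(\Psi x,\Psi y)=\Lambda(x,y)+O\big(\operatorname{dist}(x,y)^{2m+1}\big).$$

Since $b_1'>0$, we can invert the polynomial in (3) as a power series. This gives (1) for $f'\circ\Psi$. Theorem 3 and continuity imply $f'\circ\Psi=A\circ f$ on $S$ for a similarity $A$. Hence $f_n'(s_a')=AX_a+o(1)$ uniformly. Every other point is within $O(\delta\rho)$ of a base point, which proves the claim.

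It remains to analyze the least squares choice. For each selected prediction $P$, independence and (7) give

$$\mathbb E\langle Y-P^0,P\rangle_n^2\le C\rho^dk^{-1}\rho^{4-4m}+Cn^{-2}\rho^{4-4m}\le C\sigma_n^2 .$$

The maximum of $|\langle Y-P^0,P\rangle_n|$ over the selected predictions therefore has mean at most $CJ_n\sigma_n\to0$. Let $\hat P$ be the chosen prediction, and let $P^*$ be the selected prediction closest to $P^0$. Then

$$\|\hat P-P^0\|_n^2\le\|P^*-P^0\|_n^2+2\langle Y-P^0,\hat P-P^*\rangle_n .$$

The first term tends to zero with the covering radius, and the second tends to zero in probability. So the loss tends to zero in probability. ∎

## D Proof of Theorem 2

### Step 1: Two shapes

Let $M$ be the skew-symmetric tridiagonal $m\times m$ matrix with subdiagonal entries $1/100$. Obtain $M'$ by doubling its last pair of nonzero entries. Put

$$\gamma(t)=\int_0^te^{uM}e_1\,du,\qquad f(s)=(\gamma(s_1),s_2,\dots,s_d),$$

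and define $f'$ in the same way from $M'$.

Both maps are isometric embeddings of the unit ball, and their chord lengths are within one percent of the latent distances. Their derivatives of order at most $m$ span $\mathbb R^D$ everywhere. Since $D<N_2$, Proposition 1 shows that they are $m'$-regular for all $m'\ge m$.

Integrating $\langle\gamma'(u),\gamma'(u')\rangle$ twice gives

$$|\gamma(u+t)-\gamma(u)|^2=\sum_{j\ge0}\frac{2(-1)^j|M^je_1|^2}{(2j+2)!}\,t^{2j+2}.$$

The numbers $|M^je_1|$ and $|M'^je_1|$ agree for $j<m-1$ and differ for $j=m-1$. Thus $K$ and $K'$ are even functions of the latent difference $z$, and $K'(z)-K(z)=O(|z|^{2m})$.

The images have equal volume, so a similarity between them would be an isometry. It would preserve the maximal norm of the $m$-th derivative of a unit speed geodesic. These maxima are $|M^{m-1}e_1|$ and $|M'^{m-1}e_1|$, so the images are not similar.

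### Step 2: Interpolation

Longer lists only add information, so we may assume $k\ge\log^2n$. Put $\rho=(C_0k/n)^{1/d}$ with $C_0$ large, and let $\varepsilon=\rho^{2m-2}$. Rescale the latent points to be uniform in the ball $U$ of radius $1/\rho$. Then $n/|U|\asymp k$. For $t\in[0,1]$, set

$$K_t(z)=\rho^{-2}\big((1-t)K(\rho z)+tK'(\rho z)\big).$$

On bounded sets,

$$\nabla^2K_t=2I+O(\rho^2),\qquad |\partial_tK_t(z)|\le C\varepsilon|z|^2.\tag{9}$$

The *truncated list* of $a$ orders the indices $b\ne a$ with $|s_b-s_a|\le2$ by $K_t(s_b-s_a)$. With probability tending to one, every point has at least $k$ others within distance $1$. For $t\in\{0,1\}$, the observed lists are then the first $k$ entries of the truncated lists.

Let $\varphi$ be any function of the truncated lists with $|\varphi|\le1$, written as $\varphi(t,s)$. It suffices to bound, uniformly in $\varphi$,

$$\Delta=\mathbb E\varphi(1,s)-\mathbb E\varphi(0,s).$$

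For distinct indices $w=(a;b,c)$ with $b<c$, put $H_w=K_t(s_b-s_a)-K_t(s_c-s_a)$. The *wall* of $w$ is the subset of $[0,1]\times U^n$ on which $H_w=0$ and both distances are at most $2$. Give it the measure

$$\nu_w=|U|^{-n}\delta_0(H_w)\,dt\,ds,$$

that is, normalized surface measure divided by $|\nabla H_w|$. For any coordinate $u$, the area formula identifies $\int F|\partial_uH_w|\,d\nu_w$ with the normalized integral, over lines in direction $u$, of the sum of $F$ at the crossings of the wall.

The function $\varphi$ is locally constant outside the walls and the sets $\{|s_a-s_b|=2\}$.

### Step 3: Discontinuities are rarely close

Fix $b$ and a coordinate $i$, and move only $s_{b,i}$. A *break point* on this line is an endpoint, a point of a wall involving $b$, or a point where $|s_b-s_e|=2$ for some $e$.

At a point of the wall $w=(a;b,c)$, let $\vartheta$ be the distance along the line to the nearest other break point, capped at $1$. Put $\vartheta=0$ if the point satisfies a second break point condition. We claim that, for $0<\tau\le1$,

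$$\sum_{a,c}\int\mathbf 1\{\vartheta\le\tau\}\,|\partial_{b,i}H_w|\,d\nu_w\le Ck^4\tau\log(2/\tau).\tag{10}$$

Fix $t$, and write $x=s_b-s_a$, $y=s_c-s_a$ and $z=x-y$. The sum over $a,c$ contributes a factor $n^2/|U|^2\le Ck^2$. It remains to use the measure $\delta_0(K_t(x)-K_t(y))\,dx\,dy$ on $|x|,|y|\le2$, with $s_b$ and the other points uniform.

By (9), the $x$-marginal of this measure has density at most $C|x|^{d-2}\le C$. The $z$-marginal has density at most $C/|z|$, because $y\mapsto K_t(y+z)-K_t(y)$ increases at rate at least $|z|$ in direction $z/|z|$.

If a break point lies within distance $\tau$, its defining equation holds up to $C\tau$ at the current point. All points involved are at bounded distance. There are five cases.

1. **An endpoint.** The probability that $s_b$ is within $\tau$ of $\partial U$ is at most $C\tau$.
2. **Another crossing of the same wall.** Rolle's theorem gives $|\partial_{b,i}H_w|\le C\tau$, and this factor occurs in (10).
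3. **An equation involving a fourth point $e$ that is not the center of a comparison.** Given the other points, a function $K_t(s_e-p)$ or $|s_e-p|$, with $p$ fixed, is confined to an interval of length $C\tau$. This confines $s_e$ to volume at most $C\tau$. Summing over at most two additional indices costs a factor $Ck^2$.
4. **A comparison of $b$ with $a$ or $c$, centered at a fourth point $e$.** By the monotonicity above, $s_e$ is confined to volume at most $C\min(1,\tau/|x|)$ or $C\min(1,\tau/|z|)$. Both integrate to at most $C\tau\log(2/\tau)$. Summing over $e$ costs a factor $Ck$.
5. **Another equation involving only $a,b,c$.** The events $\big||x|-2\big|\le\tau$ and $\big||z|-2\big|\le\tau$ have measure at most $C\tau$. The remaining event is $|K_t(z)-K_t(x)|\le C\tau$. Its part with $|x|^2\le C'\tau$ has measure $O(\tau)$. On the rest, for $C'$ large, the triangle is nearly equilateral. The gradients in $y$ of $K_t(y)$ and $K_t(x-y)$ then have size comparable to $|x|$ and are uniformly transversal. For fixed $x$, the coarea formula gives the bound $C\tau|x|^{d-4}$. Its integral over $\sqrt\tau\le|x|\le2$ is at most $C\tau\log(2/\tau)$.

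This proves (10).

Letting $\tau\to0$ in cases 3–5 shows that $\nu_w$-almost every point lies on no other discontinuity set involving $b$. The same holds for sets not involving $b$, because the marginal of $\nu_w$ without $s_b$ is absolutely continuous. So the jump $J_w$ of $\varphi$, from $H_w<0$ to $H_w>0$, is defined $\nu_w$-almost everywhere.

### Step 4: Integration by parts

Summing jumps along lines in the $t$-direction gives

$$\Delta=\sum_w\int J_w\,\partial_tH_w\,d\nu_w .$$

On the wall $w=(a;b,c)$, write

$$\partial_tH_w=\sum_iv_{w,i}\,\partial_{b,i}H_w,\qquad v_w=\frac{\partial_tH_w\,\nabla_bH_w}{|\nabla_bH_w|^2}.$$

There we have $|x|\asymp|y|\asymp|\nabla_bH_w|$, so (9) gives $|v_w|\le C\varepsilon$.

Apply the area formula in the direction $s_{b,i}$. Each crossing $u$ of the wall contributes $v_{w,i}(\varphi(u+)-\varphi(u-))$. The difference in brackets is the integral along the line of $\varphi\psi_u$, where

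$$\psi_u=\frac2\vartheta\big(\mathbf 1_{(u,u+\vartheta/2)}-\mathbf 1_{(u-\vartheta/2,u)}\big).$$

On each line these functions have disjoint supports and integral zero.

Let $W_b$ be the sum of $v_{w,i}\psi_u(s_{b,i})$ over all $i$ and all crossings of walls $(a;b,c)$ with $\vartheta\ge\varepsilon$. From now on, expectations include a uniform $t\in[0,1]$. Bounding the omitted crossings by (10) gives

$$\Delta=\mathbb E\Big[\varphi\sum_bW_b\Big]+O(nk^4\varepsilon^2\log n).\tag{11}$$

We have $|W_b|\le C$, and $W_b$ has mean zero given $t$ and all points except $s_b$. It depends only on $t$ and the points within distance $10$ of $s_b$. Since $\int\psi_u^2=4/\vartheta$, summing (10) over dyadic values of $\tau$ gives

$$\mathbb EW_b^2\le Ck^4\varepsilon^2\log^2n.\tag{12}$$

### Step 5: Cancellation

For $e\ne b$, let $W_e^{(b)}$ be $W_e$ computed after deleting the point $b$. It also satisfies (12). We have $\mathbb E[W_bW_e^{(b)}]=0$, and $W_e=W_e^{(b)}$ unless $|s_b-s_e|\le10$. Therefore,

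$$|\mathbb EW_bW_e|\le\mathbb E\Big[\big(W_b^2+W_e^2+(W_e^{(b)})^2\big)\mathbf 1\{|s_b-s_e|\le10\}\Big].$$

Except with probability $ne^{-ck}$, every point has at most $Ck$ others within distance $10$. This bounds the sums of the first two terms. For the third term, $s_b$ is independent of $(s_e,W_e^{(b)})$, so the indicator contributes a factor $Ck/n$. We obtain

$$\mathbb E\Big(\sum_bW_b\Big)^2\le Cnk^5\varepsilon^2\log^2n+Cn^3e^{-ck}\to0 .$$

By (11) and the Cauchy–Schwarz inequality, $\Delta\to0$ uniformly in $\varphi$. This proves the statement about total variation.

Finally, suppose that an estimator were consistent for both models. Up to similarities, its output would approach $f(S)$ in Hausdorff distance under one law and $f'(S)$ under the other. These compact sets are not similar, so the two events are disjoint at a sufficiently small tolerance. This contradicts the convergence in total variation. ∎
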